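# Covariance-Matched Subspace Perturbation Converges without Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that SGD with a Gaussian weight perturbation whose covariance follows the past gradients converges without a smoothness assumption and without shrinking the perturbation. The convergence theorem for Subspace Perturbation with Adaptive Sampling (SPAS) requires a Lipschitz gradient, bounded stochastic gradients and a vanishing radius, and it gives the rate $O(\log T/\sqrt T)$. First, assuming only bounded second moments, we show that a rank-$r$ perturbation with a fixed radius drives the squared gradient of the perturbed loss to $O(\sqrt{r/T}+\tau)$. Here $\tau$ measures the spectral tail of the recent gradients, and the dimension $d$ does not appear. For smooth losses the rate is $O(1/\sqrt T)$ at every rank, with no tail term and no gradient bound. Second, we prove a nonsmooth guarantee for the Oja tracker used in SPAS. Third, we show that adaptation is necessary: perturbations with a prescribed shape need $\Omega(\sqrt d)$ steps on losses that depend on only two coordinates.

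## 1 Introduction

Weight perturbation is an inexpensive way to steer training toward flat minima. In heterogeneous federated learning, Zhang et al. [1] apply it to each client's local model. They observe that gradients are nearly low-rank and that the dominant subspace changes over time. Their method, SPAS, therefore samples perturbations from an online estimate of the gradient covariance.

Their convergence result [1, Theorem 2] assumes an $L$-smooth loss $f$, bounded variance and $\mathbb E\|g\|^2\le\gamma^2$. With step size $\eta_0/\sqrt T$ and radius $\sigma_0/\sqrt t$, it states that

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(w_t)\|^2=O\!\left(\frac{\log T}{\sqrt T}\right).$$

The proof treats the perturbation as an error that must vanish. It does not cover a fixed radius or nonsmooth activations, both of which occur in their experiments. It also gives the same bound for isotropic noise, so it cannot explain why the covariance should be learned. We therefore ask: *can matching the gradient covariance take the place of the smoothness assumption?*

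We show that it can. A Gaussian perturbation smooths the loss in the directions that it covers, and SGD needs smoothness only in the directions in which it moves. The difficulty is that the covariance is singular, random and changed by every step, so the smoothed objective keeps moving. We charge both the curvature met by a step and the change of objective to one potential, the trace of the square root of the covariance.

The contributions are the following.

- **Convergence without smoothness (Theorem 1).** For Lipschitz nonconvex losses with low-rank gradients, the complexity $O(\sqrt d\,\delta^{-1}\varepsilon^{-4})$ of SGD with Gaussian smoothing at radius $\delta$ becomes $O((\sqrt r\,\delta^{-1}+r)\,\varepsilon^{-4})$. The subspace need not be known. The bound also covers drifting subspaces and full-rank noise.
- **A guarantee for the original tracker (Theorem 2).** The subspace update of [1] also converges without smoothness on low-rank problems, with logarithmic dependence on $d$.
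- **A separation (Theorem 3).** Every perturbation with a prescribed shape needs $\Omega(\sqrt d/\delta)$ steps, whatever the constant step size.

Theorems 1 and 2 bound the gradient of the perturbed loss. They use the covariance-matching sampler [1, Eq. (11)] without the further rescaling by the last gradient norm [1, Eq. (13)]. Proposition 4 shows that both choices are needed once smoothness is dropped. For smooth losses, Corollary 2 returns to the criterion of [1] and gives the optimal rate.

## 2 Related Work

**Perturbed SGD on Smooth Losses.** With a vanishing radius, the rate $O(1/\sqrt T)$ is known for sharpness-aware minimization [2, 3] and follows from the theory of biased SGD [4]. With a fixed radius, Li et al. [5] bound the unperturbed gradient up to a constant floor. Zhang, Li and Ju [6] obtain $O(1/\sqrt T)$ for the gradient of the perturbed loss when the perturbation law is fixed.

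The closest result for changing covariances is that of Starnes et al. [7, Theorem 4.1]. It requires smoothness, bounded second moments and invertible smoothing matrices. Its bound contains a factor $d^3$, the norms of the inverse matrices, and the accumulated change of the objective. We allow singular covariances that depend on the trajectory, and we bound that change.

**Nonsmooth Losses.** Isotropic smoothing at radius $\delta$ makes a $\gamma$-Lipschitz loss $O(\gamma\sqrt d/\delta)$-smooth [8, 9]. This gives the $O(\sqrt d\,\delta^{-1}\varepsilon^{-4})$ bound above. Efficient black-box smoothing essentially cannot avoid the factor $\sqrt d$ [10]. Even and Massoulié [11] reduce the dimension dependence for convex linear models with a fixed anisotropic covariance. Search distributions shaped by gradient information are used in evolution strategies [12].

For Goldstein stationarity, which asks only that some convex combination of nearby gradients be small, online-to-nonconvex conversion attains the optimal $O(\delta^{-1}\varepsilon^{-3})$ [13, 14]. See [15] for adaptive matrix versions. Those methods change the base optimizer and do not bound the gradient of the Gaussian-perturbed loss. We know of no earlier bound on this gradient for perturbed SGD on nonsmooth nonconvex losses in which a learned rank replaces $d$.

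**Techniques.** The trace-square-root potential comes from full-matrix AdaGrad [16]. Our tracker is Frequent Directions [17] with exponential forgetting, as in [18], and its error estimate follows those papers. Gaussian integration by parts for Hessians is standard [9, 19]. The determinant potential for Theorem 2 is adapted from [20]. Condition (5) below appears in composite optimization [21]; see also [22].

## 3 Methodology

### 3.1 Problem Definition

The convergence theorem of [1] concerns one client at a time. We fix a client, write $f:\mathbb R^d\to\mathbb R$ for its loss, and study

$$w_{t+1}=w_t-\eta g_t,\qquad g_t=g(w_t+\epsilon_t,\xi_t),\qquad \epsilon_t\sim\mathcal N(0,\Sigma_t).\tag{1}$$

The covariance $\Sigma_t$ is determined by the past, and $\xi_t$ is a fresh sample. With $Z\sim\mathcal N(0,I)$, define

$$F(w,\Sigma)=\mathbb E f(w+\Sigma^{1/2}Z),\qquad m(w,\Sigma)=\mathbb E\,\nabla f(w+\Sigma^{1/2}Z).$$

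For differentiable $f$, the vector $m$ is the gradient in $w$ of the perturbed loss $F$. We write

$$m_t=m(w_t,\Sigma_t),\qquad \mathcal G_T=\frac1T\sum_{t=1}^T\mathbb E\|m_t\|^2,\qquad \Gamma^2=\frac1T\sum_{t=1}^T\mathbb E\|g_t\|^2.$$

### 3.2 Covariance-Matched Subspace Perturbation

Fix a rank $1\le r\le d$ and parameters $0<\eta\le\sigma$, and set $\beta=\eta^2/\sigma^2$.

**Representation.** We store $\Sigma_t=\sigma^2U_t\operatorname{diag}(\lambda_t)U_t^\top$, where $U_t\in\mathbb R^{d\times r}$ has orthonormal columns.

**Generation.** As in [1, Eqs. (5) and (11)], we take $\epsilon_t=U_tz_t$ with $z_t\sim\mathcal N(0,\sigma^2\operatorname{diag}(\lambda_t))$.

**Adaptation.** Each step is added to the covariance. The result is shrunk back to rank $r$ and then discounted. Below, $(\cdot)_+$ sets negative eigenvalues to zero.

> **Algorithm 1.** Start from $w_1$ and $\Sigma_1=0$. For $t=1,\dots,T$:
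>
> 1. Take the step (1).
> 2. Set $\Sigma_t^+=\Sigma_t+\eta^2g_tg_t^\top$.
> 3. Let $\mu_t$ be the $(r+1)$-st largest eigenvalue of $\Sigma_t^+$, or $0$ if $r=d$. Set $\Sigma_t^-=(\Sigma_t^+-\mu_tI)_+$.
> 4. Set $\Sigma_{t+1}=(1-\beta)\Sigma_t^-$.

### 3.3 Discussion

An iteration uses one gradient and $O(dr^2)$ further operations, the cost of one subspace update in [1]. The matrix $\Sigma_t^-/\sigma^2$ is a sketch of the moving second-moment matrix

$$C_t=\beta\sum_{s\le t}(1-\beta)^{t-s}g_sg_s^\top\qquad(t\ge1),$$

where we put $g_s=0$ for $s>T$. Let $\operatorname{tail}_k(C)$ be the sum of all but the $k$ largest eigenvalues of $C$. We measure the departure from low rank by

$$\tau_k^2=\frac1T\sum_{t\ge1}\mathbb E\operatorname{tail}_k(C_t),\qquad \tau^2=\min_{0\le k\le r}\frac{r+1}{r+1-k}\,\tau_k^2.\tag{2}$$

Since $\sum_{t\ge1}C_t=\sum_sg_sg_s^\top$, we have $\tau\le\tau_0=\Gamma$. We also have $\tau\le\sqrt2\,\tau_{\lceil r/2\rceil}$, and $\tau=0$ whenever the gradients span at most $r$ dimensions.

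The leading subspace in (2) may change with time. Suppose that $\|g_t\|\le\gamma$ and that the run splits into $J$ intervals, on each of which the gradients span at most $k$ dimensions. On an interval starting at $t_0$ we have $\operatorname{tail}_k(C_t)\le\gamma^2(1-\beta)^{t-t_0+1}$. Hence

$$\tau_k^2\le \frac{J\gamma^2}{\beta T}.\tag{3}$$

## 4 Theoretical Analysis

**Assumption 1.** *We have $f(w_1)-\inf f\le\Delta$. There are a Borel map $\nabla f$ and constants $L,M\ge0$ such that, for all $x,y$,*

$$f(y)-f(x)=\int_0^1\langle\nabla f(x+s(y-x)),\,y-x\rangle\,ds,\tag{4}$$

$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|+M.\tag{5}$$

**Assumption 2.** *For all $x$, $\mathbb E\,g(x,\xi)=\nabla f(x)$ and $\mathbb E\|g(x,\xi)-\nabla f(x)\|^2\le S$.*

Identity (4) is automatic for a differentiable loss satisfying (5). It also holds for backpropagation through ReLU networks [23]. For a continuous piecewise affine loss it holds with the gradient of any active piece, because active pieces have the same slope along a segment except at finitely many points.

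Smoothness is the case $M=0$. The bound $\mathbb E\|g(x,\xi)\|^2\le\gamma^2$ alone gives $(L,M)=(0,2\gamma)$, $S=\gamma^2$ and $\Gamma\le\gamma$. Thus either of these two hypotheses of [1] can be dropped.

We say that $f$ has *index $k$* if $f(x)=f(Px)$ and $\nabla f(x)=P\nabla f(Px)$ for some orthogonal projector $P$ of rank $k$. The algorithm does not know $P$, and the gradient noise may have full rank.

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 satisfies $\frac1T\sum_t\mathbb E\|\epsilon_t\|^2\le\sigma^2\Gamma^2$ and*

$$\mathcal G_T\le\frac{\Delta}{\eta T}+4L\eta\,\Gamma^2+4M\Gamma\sqrt{r\left(\frac1T+\frac{\eta^2}{\sigma^2}\right)}+4M\tau.\tag{6}$$

*If $f$ has index $k$, then (6) also holds with $k$ in place of $r$ under the square root and with $\tau\sqrt{k/(r+1)}$ in place of $\tau$.*

**Corollary 1 (no smoothness).** *Suppose in addition that $\mathbb E\|g(x,\xi)\|^2\le\gamma^2$ for all $x$. For $\eta=\eta_0/\sqrt T$ and any fixed $\sigma\ge\eta$,*

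$$\mathcal G_T\le\frac1{\sqrt T}\left(\frac\Delta{\eta_0}+8\gamma^2\sqrt{r\,(1+\eta_0^2/\sigma^2)}\right)+8\gamma\tau.$$

*For $\delta>0$ and $0<\varepsilon\le\gamma$, take instead $\sigma=\delta/\gamma$ and $\eta=\sigma\varepsilon^2/(24\sqrt r\gamma^2)$. Then the mean squared radius is at most $\delta^2$, and $\mathcal G_T\le\varepsilon^2+8\gamma\tau$ once*

$$T\ge\frac{72\sqrt r\,\Delta\gamma^3}{\delta\varepsilon^4}+\frac{576\,r\gamma^4}{\varepsilon^4}.\tag{7}$$

*If $f$ has index $k$, use rank $\min\{d,\lceil64k\gamma^4/\varepsilon^4\rceil\}$ and replace $r$ by $k$ in $\eta$ and in (7). Then $\mathcal G_T\le2\varepsilon^2$.*

**Corollary 2 (no gradient bound).** *Suppose that $M=0$, $\eta\le1/(12L)$ and $\eta\le\sigma\le1/(2L)$. At every rank,*

$$\mathcal G_T\le\frac{2\Delta}{\eta T}+11L\eta S,\qquad \frac1T\sum_{t=1}^T\mathbb E\|\nabla f(w_t)\|^2\le\frac{6\Delta}{\eta T}+30L\eta S+3L^2\sigma^2S.$$

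With $\eta=\eta_0/\sqrt T$, the first bound in Corollary 2 is $O(1/\sqrt T)$ at a fixed $\sigma$. The second is $O(1/\sqrt T)$ for $\sigma$ as large as order $T^{-1/4}$. This rate is optimal, since every stochastic first-order method needs $\Omega(L\Delta S\varepsilon^{-4})$ gradients in high dimension [24].

Theorem 1 also covers a moving subspace. In the setting of (3), take $(L,M)=(0,2\gamma)$, $r=\min\{2k,d\}$ and $\eta=\sigma(J/(kT))^{1/4}$. Then

$$\mathcal G_T=O\big((\gamma^2+\Delta/\sigma)\,(kJ/T)^{1/4}\big).$$

This tends to zero whenever $kJ=o(T)$, even if the whole run spans $\mathbb R^d$.

We next analyze the tracker of [1, Eqs. (14)–(18)]. With $p_t=U_t^\top g_t$ and $n_t=g_t-U_tp_t$, it reads

$$\lambda_{t+1}=(1-\eta_\lambda)\lambda_t+\eta_\lambda\,p_t\odot p_t,\qquad U_{t+1}=\text{Gram–Schmidt}\big(U_t+\eta_s\,n_tp_t^\top\big).\tag{8}$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $\|g(x,\xi)\|\le\gamma$ always. Run (1) and (8) with $\Sigma_t=\sigma^2U_t\operatorname{diag}(\lambda_t)U_t^\top$, $\lambda_1=0$, $\eta\le\sigma$, $\eta_\lambda=\eta^2/\sigma^2$ and $\eta_s=\eta/(\sigma\gamma^2)$. Then*

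$$\mathcal G_T\le\frac{\Delta+8\sqrt r\,\sigma\gamma^2}{\eta T}+\frac{8\sqrt r\,\gamma^2\eta}{\sigma}+\frac{3\gamma}{T}\sum_{t=1}^T\mathbb E\|n_t\|.$$

*Suppose also that the stochastic gradients lie in a fixed subspace of dimension $k\le r$ and that $U_1$ is uniformly random. Then the last term is at most $3\gamma^2\sqrt{2k\sigma\log(4d)/(\eta T)}$. In particular, $\eta=\sigma T^{-1/3}$ gives $\mathcal G_T=O(\sqrt{r\log(4d)}\;T^{-1/3})$ for fixed $\sigma,\gamma,\Delta$.*

The next result shows that these dimension dependences require an adaptive shape.

**Theorem 3.** *Fix $\gamma,\Delta,\delta,\eta>0$, $d\ge2$ and $T\le\sqrt d\,\Delta/(72\gamma\delta)$. Let $\zeta_1,\dots,\zeta_T$ be random vectors whose laws do not depend on the loss, with $\frac1T\sum_t\mathbb E\|\zeta_t\|^2\le\delta^2$. There is a piecewise affine loss of index $2$, with $\|\nabla f\|\le\gamma$ and $f(0)-\inf f=\Delta$, that has the following property.*

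*Run $w_{t+1}=w_t-\eta\nabla f(w_t+s_t\zeta_t)$ from $w_1=0$, with any adaptive scalars $|s_t|\le1$. Let $m_t$ be the conditional mean of the $t$-th gradient given the past. Then:*

1. *$\mathbb E\|m_t\|^2\ge\gamma^2/18$ for every $t\le T$.*
2. *With probability at least $3/4$, for every $t\le T$, every convex combination of gradients within distance $\Delta/(2\gamma)$ of $w_t$ has norm at least $\gamma/\sqrt{10}$.*

On these losses Algorithm 1 with $r=2$ has $\tau=0$. By Corollary 1, with the same radius budget it reaches $\mathcal G_T<\gamma^2/18$ in $O(1+\Delta/(\gamma\delta))$ steps.

Finally, we explain the choices made in Theorem 1.

**Proposition 4.**

1. *The tail term in (6) cannot be deleted.*
2. *Without smoothness, $\|\nabla f(w_t)\|$ need not become small. With the rescaling [1, Eq. (13)], neither need $\mathcal G_T$, even for $d=r=1$.*
3. *Under all hypotheses of [1, Theorem 2], the rescaled method satisfies*

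$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(w_t)\|^2\le\frac{2\Delta/\eta_0+LS\eta_0}{\sqrt T}+\frac{L^2\sigma_0^2\gamma^2(1+\log T)}{T}.$$

Part 3 is a standard biased-SGD calculation [4]. We include it to show that the logarithm can also be removed from the leading term for the unmodified method.

## 5 Conclusion

A perturbation whose covariance follows the gradients supplies the smoothness that SGD needs along its own path. This gives convergence at a fixed radius on nonsmooth losses, at a rate governed by the rank of the recent gradients. Perturbations with a prescribed shape lose a factor $\sqrt d$ on the same problems.

---

The appendix is arranged as follows.

- Appendix A: limitations.
- Appendix B: proof of Theorem 1 and its corollaries.
- Appendix C: proof of Theorem 2.
- Appendix D: proof of Theorem 3.
- Appendix E: proof of Proposition 4.

## A Limitations

For nonsmooth losses and $r<d$, our bounds are useful only when the gradients have some low-rank structure. Theorem 3 separates the two kinds of perturbation at constant accuracy and constant step size. We do not claim that the dependence on $\varepsilon$ in (7) is optimal, and for Goldstein stationarity alone the method of [13] is faster. We do not address the generalization bound of [1], and we report no experiments.

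## B Proof of Theorem 1

We may assume $L+M>0$, since otherwise $f$ is constant and $\nabla f=0$. By Assumption 1, $f$ is locally Lipschitz and grows at most quadratically, and $\nabla f$ grows at most linearly. Hence all Gaussian expectations below exist, $F$ is continuous, and $\Gamma<\infty$ by induction on $t$. By Fubini's theorem, the pair $F(\cdot,\Sigma)$, $m(\cdot,\Sigma)$ also satisfies (4) and (5).

Define

$$N(\Sigma)=\operatorname{tr}\Sigma^{1/2},\qquad \Psi(\Sigma)=L\operatorname{tr}\Sigma+M\,N(\Sigma).$$

**Lemma 1 (curvature).** *Let $A=\Sigma^{1/2}$, let $V$ be its range with orthogonal projector $P_V$, and let $K=LI+\frac M2A^{-1}$ as an operator on $V$. The function $x\mapsto F(w+x,\Sigma)$ is smooth on $V$. Its gradient is $P_V\,m(w+x,\Sigma)$, and its Hessian $H$ satisfies $-2K\preceq H\preceq2K$.*

*Proof.* On $V$, both $F(w+\cdot,\Sigma)$ and $m(w+\cdot,\Sigma)$ are convolutions with a nondegenerate Gaussian, so they are smooth. Identity (4) identifies the gradient.

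Let $u\in V$ be a unit vector, and put $\zeta=\langle Z,u\rangle$ and $y=w+x$. Differentiating the Gaussian density gives $HAu=P_V\,\mathbb E[\zeta\,\nabla f(y+AZ)]$. The reflection $Z\mapsto Z-2\zeta u$ preserves the law of $Z$ and changes the sign of $\zeta$. Therefore

$$\|HAu\|\le\tfrac12\,\mathbb E\big[|\zeta|\,\|\nabla f(y+AZ)-\nabla f(y+AZ-2\zeta Au)\|\big]\le L\|Au\|+\tfrac M2 .$$

By homogeneity, every $z\in V$ satisfies

$$\|Hz\|\le L\|z\|+\tfrac M2\|A^{-1}z\|\le2\|Kz\|,$$

because each of the two summands is at most $\|Kz\|$. Thus $\|HK^{-1}\|\le2$. The symmetric matrix $K^{-1/2}HK^{-1/2}$ is similar to $HK^{-1}$, so its eigenvalues lie in $[-2,2]$. ∎

**Lemma 2 (changing the covariance).** *If $0\preceq\Sigma'\preceq\Sigma$, then $|F(w,\Sigma)-F(w,\Sigma')|\le\Psi(\Sigma)-\Psi(\Sigma')$.*

*Proof.* Put $D=\Sigma-\Sigma'$ and $\Sigma(s)=\Sigma'+sD$. For $0<s\le1$, all these matrices have the same range as $\Sigma$. Let $H_s$ and $K_s$ be the operators of Lemma 1 for $\Sigma(s)$ at $x=0$. The heat equation for the Gaussian density on this range and the derivative formula for trace functions give

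$$\frac d{ds}F(w,\Sigma(s))=\tfrac12\operatorname{tr}(H_sD),\qquad \frac d{ds}\Psi(\Sigma(s))=\operatorname{tr}(K_sD).$$

Since $D\succeq0$, Lemma 1 bounds the absolute value of the first derivative by the second. Integrate over $s$ and use continuity at $s=0$. ∎

**Lemma 3 (descent).** *Let $A=\Sigma^{1/2}$ and $m=m(w,\Sigma)$. If $h=Av+e$ with $\|Av\|\le\|h\|$ and $\|e\|\le\|h\|$, then*

$$F(w-h,\Sigma)\le F(w,\Sigma)-\langle m,h\rangle+2L\|h\|^2+M\big(\tfrac12v^\top Av+\|e\|\big).\tag{9}$$

*Consequently, for every $h\in\mathbb R^d$,*

$$F(w-h,\Sigma)\le F(w,\Sigma)-\langle m,h\rangle+2\big[\Psi(\Sigma+hh^\top)-\Psi(\Sigma)\big].\tag{10}$$

*Proof.* Taylor's formula on the range of $A$ and Lemma 1 give

$$F(w-Av,\Sigma)\le F(w,\Sigma)-\langle m,Av\rangle+L\|Av\|^2+\tfrac M2v^\top Av.$$

The segment from $w-Av$ to $w-h$ stays within distance $\|h\|$ of $w$. By (4) and (5),

$$F(w-h,\Sigma)\le F(w-Av,\Sigma)-\langle m,e\rangle+(L\|h\|+M)\|e\|.$$

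Adding the two inequalities proves (9).

For (10), put $B=(\Sigma+hh^\top)^{1/2}$, $D=B-A$ and $a=\operatorname{tr}D$. The square root is operator monotone and $A^2\preceq B^2\preceq(A+\|h\|I)^2$. Hence $0\preceq D\preceq\|h\|I$.

Since $hh^\top\preceq B^2$, we have $h=Bv$ with $v=B^\dagger h$ and $\|v\|\le1$, where $B^\dagger$ is the pseudoinverse. Set $e=Dv$. Then $h=Av+e$, and

$$\|Av\|^2\le v^\top B^2v=\|h\|^2,\qquad \|e\|\le\|D\|\le\min\{a,\|h\|\}.$$

Moreover $hh^\top=BD+DB-D^2$, and the range of $D$ lies in that of $B$. Therefore

$$v^\top Av\le v^\top Bv=\operatorname{tr}(B^\dagger hh^\top)=2a-\operatorname{tr}(B^\dagger D^2)\le2a.$$

The error terms in (9) thus total at most $2L\|h\|^2+2Ma$, which is (10). ∎

**Lemma 4 (pathwise bound).** *Let $0<\beta\le1$ and $\Sigma_1=0$. Suppose that, for $t\le T$,*

$$w_{t+1}=w_t-h_t,\quad \Sigma_t^+=\Sigma_t+h_th_t^\top,\quad 0\preceq\Sigma_t^-\preceq\Sigma_t^+,\quad \Sigma_{t+1}=(1-\beta)\Sigma_t^-,$$

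*and that $\operatorname{rank}\Sigma_t^-\le q$. Put $Q=\sum_t\|h_t\|^2$ and $R=\sum_t\operatorname{tr}(\Sigma_t^+-\Sigma_t^-)$. Then*

$$\sum_{t=1}^T\langle m(w_t,\Sigma_t),h_t\rangle\le\Delta+4LQ+4M\Big(\sqrt{q(1+\beta T)Q}+\sqrt{TR}\Big).$$

*Proof.* Move the mean using (10). Then use Lemma 2 to pass from $\Sigma_t$ up to $\Sigma_t^+$ and down to $\Sigma_{t+1}$:

$$\begin{aligned}F(w_{t+1},\Sigma_{t+1})\le{}& F(w_t,\Sigma_t)-\langle m(w_t,\Sigma_t),h_t\rangle\\&+3\big[\Psi(\Sigma_t^+)-\Psi(\Sigma_t)\big]+\big[\Psi(\Sigma_t^+)-\Psi(\Sigma_{t+1})\big].\end{aligned}$$

Because $\Psi(\Sigma_1)=0\le\Psi(\Sigma_{T+1})$, the sum over $t$ of the second bracket is at most that of the first. Also $F(w_1,\Sigma_1)=f(w_1)$ and $F\ge\inf f$. With $a_t=N(\Sigma_t^+)-N(\Sigma_t)$, we obtain

$$\sum_t\langle m(w_t,\Sigma_t),h_t\rangle\le\Delta+4LQ+4M\sum_ta_t.\tag{11}$$

Telescoping and $1-\sqrt{1-\beta}\le\beta$ give

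$$\sum_ta_t\le\Big[N(\Sigma_{T+1})+\beta\sum_tN(\Sigma_t^-)\Big]+\sum_t\big[N(\Sigma_t^+)-N(\Sigma_t^-)\big].\tag{12}$$

Telescoping the traces gives

$$\operatorname{tr}\Sigma_{T+1}+\beta\sum_t\operatorname{tr}\Sigma_t^-=Q-R\le Q.\tag{13}$$

A matrix of rank at most $q$ satisfies $N(\Sigma)\le\sqrt{q\operatorname{tr}\Sigma}$. By Cauchy–Schwarz and (13), the first bracket in (12) is at most $\sqrt{q(1+\beta T)Q}$.

It remains to bound the last sum in (12). For $\theta>0$, let

$$\psi(x)=\begin{cases}\sqrt x-x/(2\theta),&0\le x\le\theta^2,\\ \theta/2,&x>\theta^2.\end{cases}$$

The function $\psi$ is nondecreasing with values in $[0,\theta/2]$, and $\sqrt x-\psi(x)$ is $1/(2\theta)$-Lipschitz. Each ordered eigenvalue of $\Sigma_t^-$ is at most the corresponding eigenvalue of $\Sigma_t^+$. Hence

$$N(\Sigma_t^+)-N(\Sigma_t^-)\le\operatorname{tr}\psi(\Sigma_t^+)-\operatorname{tr}\psi(\Sigma_t^-)+\frac{\operatorname{tr}(\Sigma_t^+-\Sigma_t^-)}{2\theta}.$$

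By interlacing for a rank-one update, the $(j+1)$-st eigenvalue of $\Sigma_t^+$ is at most the $j$-th eigenvalue of $\Sigma_t$. Thus $\operatorname{tr}\psi(\Sigma_t^+)\le\operatorname{tr}\psi(\Sigma_t)+\theta/2$. Also $\operatorname{tr}\psi(\Sigma_t^-)\ge\operatorname{tr}\psi(\Sigma_{t+1})$.

The last sum in (12) is therefore at most $T\theta/2+R/(2\theta)$. The infimum over $\theta$ is $\sqrt{TR}$. Substituting into (11) finishes the proof. ∎

**Proof of Theorem 1.** Apply Lemma 4 with $h_t=\eta g_t$ and $q=r$. Then $\mathbb EQ=\eta^2T\Gamma^2$.

We next bound $R$. The matrix $\Sigma_t^+$ has rank at most $r+1$. If $\mu_t>0$, then $\Sigma_t^+-\Sigma_t^-=\mu_t\Pi_t$ for an orthogonal projector $\Pi_t$ of rank $r+1$. If $\mu_t=0$, the difference vanishes and we put $\Pi_t=0$. Thus $R=(r+1)\sum_t\mu_t$.

Continue the covariance recursion after time $T$ with $g_t=0$, so that $\mu_t=0$ there. Unrolling it gives, for all $t\ge1$,

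$$\sigma^2C_t=\Sigma_t^-+\sum_{s\le t}(1-\beta)^{t-s}\mu_s\Pi_s.$$

Fix $k\le r$ and take the trace on the orthogonal complement of the $k$ leading eigenvectors of $C_t$. A projector of rank $r+1$ has trace at least $r+1-k$ there. Hence

$$\sigma^2\operatorname{tail}_k(C_t)\ge(r+1-k)\sum_{s\le t}(1-\beta)^{t-s}\mu_s.$$

Sum over $t\ge1$ and use $\beta\sigma^2=\eta^2$ to get

$$R\le\frac{r+1}{r+1-k}\,\eta^2\sum_{t\ge1}\operatorname{tail}_k(C_t).$$

By (2), $\mathbb ER\le\eta^2T\tau^2$.

Given the past, $g_t$ has mean $m_t$, so $\mathbb E\langle m_t,h_t\rangle=\eta\,\mathbb E\|m_t\|^2$. Take expectations in Lemma 4, apply Jensen's inequality to the square roots, and divide by $\eta T$. This proves (6). The radius bound follows from (13), since

$$\sum_t\operatorname{tr}\Sigma_t\le\sum_t\operatorname{tr}\Sigma_t^-\le Q/\beta.$$

Now suppose that $f$ has index $k$ with projector $P$. Then $m_t=m(Pw_t,P\Sigma_tP)$, and this vector lies in the range of $P$. Apply Lemma 4 to $Pw_t$, $\eta Pg_t$ and $P\Sigma_t^\pm P$, with $q=k$. The initial value of $f$ is unchanged, and the new $Q$ is at most the old one. The new $R$ equals

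$$\sum_t\mu_t\operatorname{tr}(P\Pi_t)\le k\sum_t\mu_t,$$

which is $k/(r+1)$ times the old $R$. This proves the last assertion. ∎

**Proof of Corollary 1.** Substitute $(L,M)=(0,2\gamma)$ and $\Gamma\le\gamma$ in (6). This gives the first bound, and also

$$\mathcal G_T\le\frac\Delta{\eta T}+8\gamma^2\sqrt{\frac rT}+\frac{8\sqrt r\,\gamma^2\eta}\sigma+8\gamma\tau.$$

With the stated $\eta$ and $T$, each of the first three terms is at most $\varepsilon^2/3$. For index $k$, the last term is $0$ if $r=d$. Otherwise it is at most $8\gamma^2\sqrt{k/(r+1)}\le\varepsilon^2$, because $\tau\le\gamma$. ∎

**Proof of Corollary 2.** Condition on the past. The variance of $\nabla f(w_t+\epsilon_t)$ and the squared bias $\|m_t-\nabla f(w_t)\|^2$ sum to at most $L^2\operatorname{tr}\Sigma_t$.

The variance bound and the radius bound give $\Gamma^2\le\mathcal G_T+S+L^2\sigma^2\Gamma^2$. Hence $\Gamma^2\le\frac43(\mathcal G_T+S)$. By (6),

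$$\mathcal G_T\le\frac\Delta{\eta T}+\frac{16}3L\eta\,(\mathcal G_T+S).$$

Since $\frac{16}3L\eta\le\frac12$, the first claim follows. The bias bound gives

$$\frac1T\sum_t\mathbb E\|\nabla f(w_t)\|^2\le2\mathcal G_T+2L^2\sigma^2\Gamma^2\le\frac83\,\mathcal G_T+\frac83L^2\sigma^2S,$$

which implies the second claim. ∎

## C Proof of Theorem 2

The loss is $\gamma$-Lipschitz. We use $(L,M)=(0,2\gamma)$ and $\beta=\eta_\lambda$. Put

$$\rho_{t,j}=\sigma\sqrt{\lambda_{t,j}},\qquad \rho_{t,j}^+=\sqrt{\rho_{t,j}^2+\eta^2p_{t,j}^2},$$

$$a_t=\sum_j(\rho_{t,j}^+-\rho_{t,j}),\qquad b_t=\sum_j(\rho_{t,j}^+-\rho_{t+1,j}).$$

By induction $\sum_j\lambda_{t,j}\le\gamma^2$. Hence $\rho_{t,j}\le\sigma\gamma$ and $\sum_j\rho_{t,j}\le\sqrt r\sigma\gamma$. Since $(\rho_{t,j}^+)^2-\rho_{t+1,j}^2=\beta\rho_{t,j}^2$, we have $0\le\rho_{t,j}^+-\rho_{t+1,j}\le\beta\rho_{t,j}$. Telescoping gives

$$\sum_tb_t\le\sum_ta_t\le(1+\beta T)\sqrt r\,\sigma\gamma.\tag{14}$$

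**Moving the mean.** Let $u_j$ be the columns of $U_t$, and let $A=\Sigma_t^{1/2}$. Define $v=\sum_jv_ju_j$ with $v_j=\eta p_{t,j}/\rho_{t,j}^+$, where $0/0=0$. Then $|v_j|\le1$ and

$$\eta g_t=Av+e,\qquad e=\sum_j(\rho_{t,j}^+-\rho_{t,j})v_ju_j+\eta n_t.$$

Comparing orthogonal components shows that $\|Av\|$ and $\|e\|$ are at most $\eta\|g_t\|$. Also $\|e\|\le a_t+\eta\|n_t\|$ and

$$v^\top Av\le\sum_j\frac{(\rho_{t,j}^+)^2-\rho_{t,j}^2}{\rho_{t,j}^+}\le2a_t.$$

By (9), the step changes $F$ by at most $-\eta\langle m_t,g_t\rangle+4\gamma a_t+2\gamma\eta\|n_t\|$.

**Changing the eigenvalues.** Keep $U_t$ fixed and pass from $\rho_t$ to $\rho_t^+$ and then to $\rho_{t+1}$. By Lemma 2, $F$ increases by at most $2\gamma(a_t+b_t)$.

**Rotating the basis.** Gram–Schmidt is applied to $\tilde u_j=u_j+\eta_sp_{t,j}n_t$. We have $\langle u_j,\tilde u_i\rangle=0$ for $i<j$ and $\langle u_j,\tilde u_j\rangle=1$. Hence the new column $u_j'$ satisfies $\langle u_j,u_j'\rangle\ge1/\|\tilde u_j\|$. Using $(1+x)^{-1/2}\ge1-x/2$, we get

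$$\|u_j'-u_j\|^2\le\eta_s^2p_{t,j}^2\|n_t\|^2.$$

Couple the two Gaussians through the same latent vector. Since $f$ is $\gamma$-Lipschitz, $F$ increases by at most

$$\gamma\Big(\sum_j\rho_{t+1,j}^2\|u_j'-u_j\|^2\Big)^{1/2}\le\sigma\gamma^3\eta_s\|n_t\|=\gamma\eta\|n_t\|.$$

Summing the three contributions gives

$$\eta\sum_t\langle m_t,g_t\rangle\le\Delta+8\gamma\sum_ta_t+3\gamma\eta\sum_t\|n_t\|.$$

Take expectations and use (14) to obtain the first claim.

**Bounding the residuals.** Let the columns of $W\in\mathbb R^{d\times k}$ be an orthonormal basis of the fixed subspace. Put $J_t=W^\top U_tU_t^\top W$, so that $\det J_t\le1$.

Consider one step at which $J=J_t$ is invertible, and drop the index $t$. Write $X=W^\top U$, $g=Wc$ and $\tilde U=U+\eta_snp^\top$. Since $p=X^\top c$,

$$W^\top\tilde U=BX,\qquad B=I+\eta_s(c-Xp)c^\top,\qquad \det B=1+\eta_s\|n\|^2.$$

Also $\tilde U^\top\tilde U=I+\kappa pp^\top$ with $\kappa=\eta_s^2\|n\|^2$. Gram–Schmidt preserves the column space, so

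$$J_{t+1}=BX(I+\kappa pp^\top)^{-1}X^\top B^\top.$$

Write $X=J^{1/2}O$ with $OO^\top=I_k$. The Sherman–Morrison formula gives

$$\det\big(O(I+\kappa pp^\top)^{-1}O^\top\big)=1-\frac{\kappa\|Op\|^2}{1+\kappa\|p\|^2}\ge\frac1{1+\kappa\|p\|^2}.$$

Because $\eta_s\gamma^2\le1$, we have $\kappa\|p\|^2\le\eta_s\|n\|^2\le1$. Therefore

$$\det J_{t+1}\ge(1+\eta_s\|n_t\|^2)\det J_t\ge e^{\eta_s\|n_t\|^2/2}\det J_t.$$

The matrix $J_1$ is almost surely invertible, so

$$\sum_t\|n_t\|^2\le\frac2{\eta_s}\log\frac1{\det J_1}.$$

The span of the first $k$ columns of $U_1$ may be represented as the range of a standard Gaussian matrix $Y\in\mathbb R^{d\times k}$. Hence $\det J_1\ge\det(W^\top Y)^2/\det(Y^\top Y)$.

Jensen's inequality gives $\mathbb E\log\det(Y^\top Y)\le k\log d$. The variable $\det(W^\top Y)^2$ is distributed as a product of independent $\chi_1^2,\dots,\chi_k^2$ variables. Each has expected logarithm at least $\mathbb E\log\chi_1^2=-1.27\ldots>-\log4$. Thus $\mathbb E\log(1/\det J_1)\le k\log(4d)$.

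By Cauchy–Schwarz,

$$\frac1T\sum_t\mathbb E\|n_t\|\le\gamma\sqrt{\frac{2k\sigma\log(4d)}{\eta T}},$$

which proves the second claim. ∎

## D Proof of Theorem 3

Choose the two coordinates $i$ for which $\sum_t\mathbb E\zeta_{t,i}^2$ is smallest, and call them $x$ and $y$. Let $\zeta_t'$ be the projection of $\zeta_t$ onto them. Then $\frac1T\sum_t\mathbb E\|\zeta_t'\|^2\le2\delta^2/d$.

Set $a=\gamma/\sqrt5$ and $\ell=\eta a$. Let $\Lambda$ be the continuous $\ell$-periodic function with $\Lambda(u)=u$ on $[-\ell/4,\ell/4]$ and slope $-1$ on $[\ell/4,3\ell/4]$. Define

$$\phi=a\big(y+\Lambda(x-y)\big),\qquad f=\max\{\phi,-\Delta\}.$$

In the coordinates $(x,y)$, choose

$$\nabla f=\begin{cases}(0,0)&\text{if }\phi\le-\Delta,\\ a\,(1,0)&\text{if }\phi>-\Delta\text{ and }\operatorname{dist}(x-y,\ell\mathbb Z)\le\ell/4,\\ a\,(-1,2)&\text{otherwise.}\end{cases}$$

This is the gradient of an active affine piece, so (4) holds. The loss has index $2$, $\|\nabla f\|\le\gamma$ and $f(0)-\inf f=\Delta$. The function $\phi$ is $\gamma$-Lipschitz. With $u=(1,1)/\sqrt2$,

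$$\langle\nabla f,u\rangle=\frac{\gamma}{\sqrt{10}}\,\mathbf 1\{\phi>-\Delta\}.\tag{15}$$

Every step is $(0,0)$, $(-\ell,0)$ or $(\ell,-2\ell)$. Hence $x_t-y_t\in\ell\mathbb Z$ and $\phi(w_t)=ay_t$ for all $t$.

The third kind of step requires the two coordinates of $s_t\zeta_t$ to differ by more than $\ell/4$. This forces $2\ell\le8\sqrt2\|\zeta_t'\|$. In all cases,

$$\phi(w_t)-\phi(w_{t+1})\le8\sqrt2\,a\|\zeta_t'\|\le6\gamma\|\zeta_t'\|.$$

Put $X=6\gamma\sum_{t\le T}\|\zeta_t'\|$. Then both $\phi(w_t)$ and $\phi(w_t+s_t\zeta_t)$ are at least $-X$ for every $t\le T$. Moreover,

$$\mathbb EX\le6\sqrt2\,\gamma T\delta/\sqrt d\le\Delta/8.$$

By Markov's inequality, $X<\Delta/2$ with probability at least $3/4$. On this event, $\phi>-\Delta$ at every query point and within distance $\Delta/(2\gamma)$ of every iterate. Claim 2 now follows from (15).

Equation (15) also gives $\mathbb E\langle m_t,u\rangle\ge\frac34\gamma/\sqrt{10}$. Hence $\mathbb E\|m_t\|^2\ge9\gamma^2/160\ge\gamma^2/18$, which is claim 1. ∎

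## E Proof of Proposition 4

**Part 1.** Let $f(x)=\min_i|x_i|$ and $w_1=0$, so that $\Delta=0$ and $(L,M)=(0,2)$. Use the exact gradient $\operatorname{sign}(x_i)e_i$, where $i$ is the first minimizing index and $\operatorname{sign}(0)=1$.

We claim that $g_t=e_t$ almost surely for $t\le d$. Suppose this holds before time $t$. Then $w_t=-\eta(e_1+\dots+e_{t-1})$, and $\epsilon_t$ lies in the span of $e_1,\dots,e_{t-1}$. The first $t-1$ coordinates of $w_t+\epsilon_t$ are almost surely nonzero, and the others vanish. Thus $g_t=e_t$.

It follows that $\mathcal G_T=1$ for $T\le d$. With $r$ and $\sigma$ fixed, $d=T$ and $\eta=1/\sqrt T$, all other terms of (6) tend to zero.

**Part 2.** Take the loss of Part 1 with $d=1$, so that $|\nabla f|=1$ everywhere. Let the oracle return $2\nabla f(x)$ or $0$ with equal probability.

Under [1, Eq. (13)], the variance of $\epsilon_t$ is proportional to $g_{t-1}^2$. With probability $1/2$ it vanishes, and then $|m_t|=1$. Hence $\mathbb E\,m_t^2\ge1/2$ for every $t\ge2$.

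**Part 3.** Put $v_t=\nabla f(w_t+\epsilon_t)$. Smoothness and the polarization identity give

$$\begin{aligned}\mathbb Ef(w_{t+1})\le{}&\mathbb Ef(w_t)-\frac\eta2\,\mathbb E\Big[\|\nabla f(w_t)\|^2+\|v_t\|^2-\|v_t-\nabla f(w_t)\|^2\Big]\\&+\frac{L\eta^2}2\big(\mathbb E\|v_t\|^2+S\big).\end{aligned}$$

Since $\eta\le1/L$, the terms in $\|v_t\|^2$ have a nonpositive sum. Also

$$\mathbb E\|v_t-\nabla f(w_t)\|^2\le L^2\,\mathbb E\|\epsilon_t\|^2\le L^2\sigma_0^2\gamma^2/t.$$

Sum over $t$, divide by $\eta T/2$, and substitute $\eta=\eta_0/\sqrt T$. ∎
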